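# Optimal Widths for Permutation-Invariant Structured Prediction

Claude

*Autonomous unpublished manuscript*

## Abstract

Labeling the nodes of a graph from singleton and pairwise features is a basic task in structured prediction, and the answer should not depend on how the nodes are numbered. Herzig et al. showed that, when nodes carry identifiers, the functions with this symmetry are exactly those computed by two nested sums and a readout. However, their proof uses a finite hash table, and it leaves open how wide the sums must be for real features and continuous encoders. Here we give upper and lower bounds for both widths. On the complete graph with $n$ nodes, distinct node features in $\mathbb R^d$ and $e$ features per edge, polynomial encoders of widths $L=\lceil e(n-1)/2\rceil+d$ and $W=e\binom n2+2nd$ represent every invariant labeling function on any compact set. For odd $e$ and large $n$, no continuous encoders can lower $L$ by more than $3$ or $W$ by more than $4n$. With scalar identifiers we find both optimal widths exactly. With finitely many identifiers we do so on every graph, where the inner width turns out to depend on density rather than degree.

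## 1 Introduction

Many prediction problems ask for a joint labeling of related objects. In a scene graph, for example, the evidence consists of a vector for each detected entity and a vector for each pair of entities. The numbering of the entities is arbitrary, so renumbering them should only renumber the predicted labels. Herzig et al. [15] call this property *graph-permutation invariance* (GPI).

Their main theorem characterizes GPI by a shallow architecture. Each node sums $L$-dimensional messages from its neighbors, a second sum pools the nodes into a $W$-dimensional vector, and a readout produces the labels. This prompts a quantitative question: how small can $L$ and $W$ be without losing any GPI function?

The usual approach makes each node's sum an injective encoding of its neighborhood. This is wasteful, because every node then stores the features of all its neighbors, and every edge is stored twice. We require only that the sums determine the graph jointly. The table lists the resulting widths for $m$ edges, where $\gamma$ is the largest ratio of edges to nodes in a subgraph.

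| Identifiers | Graph | $L$ | $W$ | Status |
|---|---|---|---|---|
| vectors | complete | $2(n-1)(d+e)+1$ | $2em+2nd+1$ | follows from [2, 10] |
| vectors | complete | $\lceil e(n-1)/2\rceil+d$ | $em+2nd$ | nearly optimal (Theorems 1, 2) |
| real scalars | complete | $\lceil e(n-1)/2\rceil$ | $em+(n-1)d$ | optimal (Theorem 3) |
| vectors | any | $\lceil e\gamma\rceil+2d+1$ | $em+2nd$ | Theorem 4 |
| finitely many | any | $\lceil e\gamma\rceil$ | $em+(n-1)(d-1)$ | optimal (Theorem 4) |

Our contributions are: a) A continuous form of the GPI characterization in which vector identifiers add only $d$ to the inner width. b) A topological lower bound showing that this term, and the term $2nd$ in the outer width, are needed. c) The exact optimal widths for scalar identifiers, and for finitely many identifiers on any graph. d) A single target that cannot even be approximated with widths noticeably below the edge terms.

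## 2 Nested Sums and Node Identifiers

Let $z_i\in\mathbb R^d$ and $z_{i,j}\in\mathbb R^e$ be node and edge features, with $n\ge2$ and $d,e\ge1$. The architecture of [15, Theorem 1] is

$$
[\mathcal F(z)]_k=\rho\big(z_k,M(z)\big),\qquad M(z)=\sum_{i=1}^n\alpha(z_i,s_i),\qquad s_i=\sum_{j\ne i}\phi(z_i,z_{i,j},z_j),\tag{1}
$$

where $s_i\in\mathbb R^L$ and $M(z)\in\mathbb R^W$.

The proof in [15] assumes that the node features are distinct, and that a hash with finitely many buckets separates them. For $e=1$ it takes $L$ to be the number of buckets and $W=L^2$. The first assumption cannot simply be dropped. Eq. 1 gives equal labels to nodes with equal features, so it would fail even for the weighted degree. We keep distinctness and remove the hash.

The widths depend on which nodes can read an edge feature. A pairwise score table is available at both endpoints, since $z_{j,i}$ is the transpose of $z_{i,j}$. More generally, we call inputs **two-sided** if $z_{j,i}=\tau z_{i,j}$ for a fixed orthogonal involution $\tau$ of $\mathbb R^e$. Undirected weighted graphs have $\tau=\mathrm{id}$. This is our default, with $m=\binom n2$.

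We also treat **one-sided** inputs, in which all $m=n(n-1)$ vectors $z_{i,j}$ are unrelated, as in the formal setting of [15]. These can be used as they are, or made two-sided by replacing $z_{i,j}$ with $(z_{i,j},z_{j,i})\in\mathbb R^{2e}$.

## 3 Permutation-Invariant Prediction at Optimal Width

We start with notation. Write an input as $z=(x,w)$, where $x_i=z_i$ and $w$ collects the edge features. The vector $w$ ranges over a space $\mathcal V$ of dimension $em$. Let $\mathcal D$ be the set of inputs with pairwise distinct node features.

**Definition 1** ([15]). The *relabeling* $\sigma(z)$ of $z$ by a permutation $\sigma$ has features $z_{\sigma(i)}$ and $z_{\sigma(i),\sigma(j)}$. A function $\mathcal F$ with values in $\mathbb R^n$ is *GPI* if $[\mathcal F(\sigma(z))]_k=[\mathcal F(z)]_{\sigma(k)}$ for all $\sigma,z,k$.

All sets $K$ of inputs below are closed under relabeling.

**Definition 2.** A pair of continuous maps $(\phi,\alpha)$ is *universal* on $K\subseteq\mathcal D$ if, for $z,z'\in K$, the equalities $z_k=z'_{k'}$ and $M(z)=M(z')$ imply that $z'$ is a relabeling of $z$. For a given domain, $L^*$ is the least $L$ such that every compact $K$ in the domain has a universal pair of inner width $L$. We define $W^*$ in the same way.

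**Lemma 1.** *Every function of the form (1) is GPI. A continuous pair is universal on $K$ if and only if every GPI function on $K$ has the form (1) for some $\rho$, and it suffices to test continuous GPI functions. For a universal pair, if $K$ is compact and $\mathcal F$ is continuous, then $\rho$ can be taken continuous on $\mathbb R^{d+W}$.*

*Proof.* Relabeling permutes the pairs $(z_i,s_i)$ and fixes $M$, which gives the first claim.

For a universal pair, set $\rho(z_k,M(z))=[\mathcal F(z)]_k$. If $(z',k')$ gives the same argument, then $z'=\sigma(z)$, and distinctness forces $\sigma(k')=k$. So $\rho$ is well defined. For compact $K$, the map $(z,k)\mapsto(z_k,M(z))$ is a quotient map onto a compact set. Hence $\rho$ is continuous there when $\mathcal F$ is, and Tietze's theorem extends it.

Conversely, fix $z\in K$ and label every node of an input by the distance from that input to the set of relabelings of $z$. Representing these continuous GPI functions forces universality. ∎

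Counting dimensions gives a first lower bound. A small ball in $\mathcal D$ contains no two distinct relabelings of the same input. On such a ball, a universal pair makes $z\mapsto(z_1,M(z))$ injective. It also makes $w\mapsto(s_1,\dots,s_n)$ injective for fixed $x$. By invariance of domain,

$$
nL^*\ge em,\qquad W^*\ge em+(n-1)d.\tag{2}
$$

### 3.1 Characterizing Invariance with Narrow Sums

We next ask how close one can come to Eq. 2.

**Theorem 1.** *Let*

$$L=\lceil e(n-1)/2\rceil+d,\qquad W=em+2nd.$$

*For every compact $K\subset\mathcal D$ there are polynomial maps $\phi,\alpha$ of these widths such that a function $\mathcal F$ on $K$ is GPI if and only if it satisfies Eq. 1 for some $\rho$. If $\mathcal F$ is continuous, $\rho$ can be taken continuous.*

*With $W=em+3nd+1$, one polynomial pair is universal on all of $\mathcal D$. Both statements hold for one-sided inputs with $L=e(n-1)+nd$.*

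We use a standard genericity principle [3, 10].

**Lemma 2.** *Let $Z$ be a semialgebraic set and $\Theta$ a finite-dimensional real vector space. Let $f:Z\times\Theta\to\mathbb R^R$ be polynomial, with $f(\zeta,\cdot)$ linear and onto for every $\zeta\in Z$. If $R>\dim Z$, then for almost every $\theta$ the map $f(\cdot,\theta)$ has no zero on $Z$.*

*Proof.* The zero set of $f$ is semialgebraic, of dimension at most $\dim Z+\dim\Theta-R<\dim\Theta$ (see [5]). Its projection to $\Theta$ therefore has measure zero. ∎

*Proof of Theorem 1.* By Lemma 1 it suffices to construct a universal pair. The main idea is that a change of edge features touching a node set $S$ goes unnoticed only if $L|S|$ equations hold. These equations involve only $d|S|$ node coordinates, so each node pays for just one identifier.

Our parameters are polynomial maps of degree at most $2n^2$. Their values and first derivatives can be prescribed at any $n^2$ distinct points.

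*Step 1: the inner sums.* Put $\phi(z_i,z_{i,j},z_j)=B(x_i,x_j)z_{i,j}$, where $B$ takes values in $\mathbb R^{L\times e}$. We claim that for almost every $B$,

$$
(x,w)\in\mathcal D,\ w\ne0\quad\Longrightarrow\quad(s_1,\dots,s_n)\ne0.\tag{3}
$$

Fix a nonempty edge set $T$, and let $S$ be its set of endpoints. Let $Z$ consist of the choices of distinct $(x_i)_{i\in S}$ together with a unit vector $w$ whose nonzero edges are exactly $T$. Since $|T|\le|S|(n-1)/2$,

$$\dim Z=d|S|+e|T|-1<L|S|.$$

The ordered pairs $(x_i,x_j)$ are distinct, and every $i\in S$ has some $z_{i,j}\ne0$. Hence $B\mapsto(s_i)_{i\in S}$ is onto $\mathbb R^{L|S|}$. Applying Lemma 2 to each $T$ proves (3).

For one-sided inputs, apply Lemma 2 to each sum $s_i$ separately. The pairs consisting of $x$ and a unit row $(z_{i,j})_{j\ne i}$ form a set of dimension $nd+e(n-1)-1<L$.

*Step 2: the outer sum.* Fix $B$. For maps $\psi:\mathbb R^d\to\mathbb R^W$ and $C:\mathbb R^d\to\mathbb R^{W\times L}$, define

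$$\Psi(x)=\sum_i\psi(x_i),\qquad A(x)w=\sum_iC(x_i)s_i.$$

Almost every $(\psi,C)$ has the following two properties for all tuples $x,x'$ of distinct points.

1. If $\Psi(x)=\Psi(x')$, then $x'$ is a relabeling of $x$.
2. The linear map $(v,w)\mapsto D\Psi(x)v+A(x)w$ is injective.

For the first, the pairs $(x,x')$ with different underlying sets have dimension $2nd<W$. For each of them, $\psi\mapsto\Psi(x)-\Psi(x')$ is onto, so Lemma 2 applies.

For the second, the triples $(x,v,w)$ with $\|(v,w)\|=1$ have dimension $2nd+em-1<W$. If $w\ne0$, then by (3) varying $C$ produces every value. If $w=0$, then $v\ne0$, and varying the derivatives of $\psi$ does so. Lemma 2 applies again.

*Step 3: shrinking the edge part.* This is the usual tubular neighborhood argument. Set $\alpha(x_i,s_i)=\psi(x_i)+\varepsilon C(x_i)s_i$. Then $M(x,w)=\Phi(x,\varepsilon w)$, where $\Phi(x,w)=\Psi(x)+A(x)w$. By property 2, $\Phi$ is an immersion at each point $(x,0)$, and so is injective near it.

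Suppose that along a sequence $\varepsilon_r\to0$ there are inputs $z^r,z'^r\in K$ with equal $M$ that are not relabelings of each other. By compactness we may assume that their node features converge to tuples $x,x'$ of distinct points. Then $\Psi(x)=\Psi(x')$. By property 1 we can relabel all the $z'^r$ so that $x'=x$.

Now $(x^r,\varepsilon_rw^r)$ and $(x'^r,\varepsilon_rw'^r)$ both tend to $(x,0)$. Local injectivity gives $z^r=z'^r$ for large $r$, a contradiction. So the pair is universal on $K$ for small $\varepsilon>0$.

*The whole domain.* Take instead $\alpha=(\psi(x_i),C(x_i)s_i)$, where $\psi$ has $2nd+1$ coordinates and $C$ has $em+nd$ rows. The counts of Step 2, with $v=0$, give property 1 and the injectivity of every $A(x)$. The first part of $M$ then determines $x$ up to relabeling, and the second determines $w$. ∎

### 3.2 Lower Bounds for Vector Identifiers

Theorem 1 exceeds Eq. 2 by about $d$ per node in each sum. We show that this excess is necessary. Intuitively, when $d\ge2$ the nodes can trade places without colliding, and this twists the space of edge features.

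**Theorem 2.** *Let $q$ be the largest power of two dividing $e$, and let $\Delta=(d-3q)n-3d^3$. On $\mathcal D$,*

$$nL^*\ge em+\Delta,\qquad W^*\ge em+(n-1)d+\Delta.$$

*In particular, if $e$ is odd and $n>6d^3$, then*

$$
\lceil e(n-1)/2\rceil+d-3\le L^*\le\lceil e(n-1)/2\rceil+d,\qquad em+2nd-4n\le W^*\le em+2nd.
$$

The proof uses two known tools, which we derive in the supplementary material. Cohomology has coefficients in $\mathbb F_2$, and $\mathrm{sw}$ denotes the total Stiefel–Whitney class.

**Lemma 3** (Dold [9]). *Let $U,U'$ be real vector bundles of positive rank over a compact manifold. Suppose a continuous, odd, fiber-preserving map from the unit sphere bundle of $U$ to $U'$ has no zero. Then $\mathrm{sw}(U')/\mathrm{sw}(U)$ vanishes in all degrees above $\operatorname{rank}U'-\operatorname{rank}U$.*

For the second tool let $d\ge2$. Let $X_0$ consist of the one-point tuple $(0)$, and let $X_\ell$ be the set of $2^\ell$-tuples

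$$(u+x'/3,\ -u+x''/3),\qquad u\in S^{d-1},\quad x',x''\in X_{\ell-1}.$$

By induction, the points of each tuple have mean zero, have norm below $3/2$, and are distinct. Thus $X_\ell\cong S^{d-1}\times X_{\ell-1}^2$.

The group $P_\ell=P_{\ell-1}\wr\mathbb Z_2$, with $P_0$ trivial, acts freely on $X_\ell$ by permuting the points. It contains $E_\ell=\mathbb Z_2\times E_{\ell-1}$, where the first factor swaps the halves and the second acts on both halves at once. This subgroup permutes the $2^\ell$ positions simply transitively. Its cohomology is $\mathbb F_2[t_1,\dots,t_\ell]$, with $t_1$ belonging to the first factor. Define Mùi's polynomials [20] and an ideal by

$$V_k=\prod_{v\in\langle t_1,\dots,t_{k-1}\rangle}(t_k+v),\qquad J_\ell=(V_1^d,\dots,V_\ell^d),$$

where angle brackets denote the $\mathbb F_2$-span.

**Lemma 4** (after Hung [16]; see [4]). *If a class in $H^*(BP_\ell)$ vanishes on $X_\ell/P_\ell$, then its restriction to $E_\ell$ lies in $J_\ell$.*

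*Proof of Theorem 2.* If $\Delta\le0$, the bounds follow from Eq. 2. So assume $\Delta>0$, which gives $d>3q$ and $n>3d^2$. The plan is to put most nodes in a few blocks $X_\ell$, and to probe these blocks through their edges to a few auxiliary pairs.

*Step 1: a family of configurations.* Choose integers $b,r,p$ with

$$q2^b\le d<q2^{b+1},\qquad r=\lfloor(d-1)/q\rfloor,\qquad 1\le p\le2^b,\qquad -ep\equiv q\pmod{q2^b}.$$

The last condition can be met because $e/q$ is odd. We have $b\ge1$, $\,2pr\le2d^2$ and $d-q\le qr<d$.

Round $n-2pr-1$ down to a multiple of $2^b$. The result is positive. Keep the $b$ largest terms of its binary expansion, or all of them if there are fewer. Call them $2^{\ell_1},\dots,2^{\ell_g}$, so that $1\le g\le b\le\ell_i$, and let $n_0$ be their sum. Removing the leading binary term at least halves a number, so

$$
n_0\ge(1-2^{-b})n-2d^2-d.\tag{4}
$$

Divide the nodes into $g$ blocks of sizes $2^{\ell_i}$, $\,r$ families of $p$ pairs each, and the remaining nodes, of which there is at least one. Give the blocks, pairs and remaining nodes centers that are far apart.

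- Block $i$ carries a tuple from $X_{\ell_i}$, translated to its center.
- Each pair in family $a$ sits at its center $\pm u_a$, with one vector $u_a\in S^{d-1}$ for the whole family.
- The remaining nodes stay at their centers.

These configurations form a compact manifold $X$. The group $\Gamma=\prod_iP_{\ell_i}\times\mathbb Z_2^r$ acts freely on it by relabeling, with quotient

$$Y=\prod_i(X_{\ell_i}/P_{\ell_i})\times(\mathbb{RP}^{d-1})^r.$$

Every representation of $\Gamma$ defines a vector bundle over $Y$.

*Step 2: two odd maps.* The inputs used in this step and their relabelings form a compact subset of $\mathcal D$. Fix a pair that is universal on it.

For the bound on $L$, take $U=\mathcal V$ and $U'=(\mathbb R^L)^n$. For $x\in X$ and a unit vector $w$, consider

$$\big(s_i(x,w)-s_i(x,-w)\big)_{i=1}^n.$$

For the bound on $W$, let $k$ be one of the remaining nodes. Take $U=\{v\in(\mathbb R^d)^n:v_k=0\}\oplus\mathcal V$, and let $U'=\mathbb R^W$ have the trivial action. Choose $\delta>0$ below half the least distance between two points of any $x\in X$. For a unit vector $(v,w)$, consider

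$$M(x+\delta v,w)-M(x-\delta v,-w).$$

Both maps are $\Gamma$-equivariant and odd on the fibers. In each case, the two inputs compared share a node feature and are not relabelings of each other. So neither map has a zero. By Lemma 3, the class $\omega=\mathrm{sw}(U')/\mathrm{sw}(U)$ vanishes on $Y$ in degrees above

$$R=nL-em\qquad\text{or}\qquad R=W-em-(n-1)d,$$

respectively. It remains to prove $R\ge\Delta$, and the argument is the same in both cases.

*Step 3: computing $\omega$.* Restrict $\omega$ to $\prod_iE_{\ell_i}\times\mathbb Z_2^r$, and take its image in

$$\mathcal R[y_1,\dots,y_r]/(y_1^d,\dots,y_r^d),\qquad\mathcal R=\bigotimes_{i=1}^g\mathbb F_2[t_{i,1},\dots,t_{i,\ell_i}]/J_{\ell_i}.$$

By Lemma 4 and the Künneth formula, this image has no component of total degree above $R$. In particular, every coefficient of it, as a polynomial in the $y_a$, has degree at most $R$ in $\mathcal R$.

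Let $\xi$ be the permutation representation on the block nodes. On block $i$ it restricts to the sum of all characters of $E_{\ell_i}$. Put

$$f_i(Z)=\prod_{v\in\langle t_{i,1},\dots,t_{i,\ell_i}\rangle}(Z+v)=\sum_{j=0}^{\ell_i}Q_{i,j}Z^{2^j},\qquad f=\prod_if_i.$$

Only powers of two occur because the roots of $f_i$ form an additive group. The coefficient $Q_{i,j}$ is a Dickson invariant, of degree $2^{\ell_i}-2^j$.

Let $\lambda_a$ be the sign character of family $a$. The edges from block nodes to the other nodes contribute to $\mathcal V$ some copies of $\xi$, and exactly $ep$ copies of $\xi\otimes\lambda_a$ for each $a$. Every other summand of $U$ and $U'$ is a representation of $\prod_iP_{\ell_i}$ alone or of $\mathbb Z_2^r$ alone. Since $\mathrm{sw}(\xi\otimes\lambda_a)=f(1+y_a)$, we get

$$
\omega=\theta\,\theta'\prod_{a=1}^rF(y_a)^{-ep},\qquad F(y)=\frac{f(1+y)}{f(1)}.
$$

Here $\theta\in\mathcal R$, the factor $\theta'$ involves only the $y_a$, and both have constant term $1$. The coefficients of $\omega/\theta'$ therefore also have degree at most $R$.

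We have $F(0)=1$, and the characteristic is two, so $F(y)^{q2^b}\equiv1$ modulo $y^{q2^b}$. By the choice of $p$, it follows that $F(y)^{-ep}\equiv F(y)^q$ modulo $y^{q2^b}$. Moreover,

$$f(1+y)=\prod_{i=1}^g\Big(f_i(1)+\sum_jQ_{i,j}y^{2^j}\Big).$$

The only way to write $2^g-1$ as a sum of at most $g$ powers of two is $1+2+\dots+2^{g-1}$. Hence the coefficient of $y^{2^g-1}$ in $f(1+y)$ is

$$D=\sum_\pi\prod_{i=1}^gQ_{i,\pi(i)},$$

where $\pi$ runs over the bijections from $\{1,\dots,g\}$ to $\{0,\dots,g-1\}$. This element is homogeneous of degree $n_0-2^g+1$.

Since $q$ is a power of two and $q(2^g-1)<q2^b\le d$, the coefficient of $\prod_ay_a^{q(2^g-1)}$ in $\omega/\theta'$ is

$$
\theta\,f(1)^{-qr}D^{qr}=D^{qr}+\text{terms of higher degree}.\tag{5}
$$

*Step 4: $D^{qr}\ne0$ in $\mathcal R$.* Use a lexicographic order in which $t_{i,\ell_i}>\dots>t_{i,1}$ within each block. The generators of the ideals $J_{\ell_i}$ have leading monomials $t_{i,k}^{d2^{k-1}}$. These are pairwise coprime, so the generators form a Gröbner basis.

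The polynomial $Q_{i,j}$ is the sum of all products of $2^{\ell_i}-2^j$ distinct roots of $f_i$. Exactly one product has the largest leading monomial, namely the product of the roots outside $\langle t_{i,1},\dots,t_{i,j}\rangle$. So $Q_{i,j}$ has leading monomial $\prod_{k>j}t_{i,k}^{2^{k-1}}$.

The summands of $D$ thus have distinct leading monomials, each dividing $\prod_{i,k}t_{i,k}^{2^{k-1}}$. As $qr<d$, the leading monomial of $D^{qr}$ is divisible by no $t_{i,k}^{d2^{k-1}}$. Hence $D^{qr}\ne0$ in $\mathcal R$.

*Step 5: counting.* By (5) and Step 4, $R\ge qr(n_0-2^g+1)$. Using (4), $2^g\le d$ and $qr2^{-b}<2q$, we obtain

$$R\ge qr\big((1-2^{-b})n-3d^2\big)\ge(d-q)n-2qn-3d^3=\Delta.$$

Finally, let $q=1$ and $n>6d^3$. Then $L^*>e(n-1)/2+d-7/2$, and integrality gives the stated bound. The bound on $W^*$ follows from $3d^3+d\le n$. ∎

Concatenating the two orientations shows that the bound on $W^*$ also holds for one-sided inputs, with $2q$ in place of $q$.

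### 3.3 Exact Widths for Scalar Identifiers

The excess disappears when one coordinate identifies the nodes. Write $z_i=(h_i,\bar z_i)$ with $h_i\in\mathbb R$, and let $\mathcal D_1$ be the set of inputs with distinct $h_i$. This includes the hypothesis of [15], with $h_i$ the hash value.

**Theorem 3.** *On $\mathcal D_1$, for both two-sided and one-sided inputs,*

$$L^*=\lceil em/n\rceil,\qquad W^*=em+(n-1)d.$$

*One polynomial pair attains both values and is universal on all of $\mathcal D_1$.*

The difficult case is a single symmetric weight per edge. Each node must carry half of its edges, although $\phi$ does not know how the other identifiers are arranged. We solve this with an analogue of the Vandermonde determinant for pairs.

**Lemma 5.** *Let $\ell=\lfloor n/2\rfloor$, and let $\nu$ be the odd member of $\{n-1,n\}$, so that $\ell\nu=\binom n2$. There are real binary forms $B_l$ of degree $2l$, for $0\le l<\ell$, such that the polynomials*

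$$g_{l,a}(u,v)=u^aB_l(u,v)+v^aB_l(v,u),\qquad 0\le l<\ell,\quad0\le a<\nu,$$

*satisfy, for a constant $c\ne0$,*

$$\det\big[g_{l,a}(h_i,h_j)\big]_{(l,a),\{i,j\}}=c\prod_{i<j}(h_i-h_j)^{n-2}.$$

*Proof.* For each $j\ge3$, subtract column $\{2,j\}$ from column $\{1,j\}$. Each of these $n-2$ differences is divisible by $h_1-h_2$. The same holds for every pair, so the product on the right divides the determinant. Both are homogeneous of degree

$$\sum_{l,a}(a+2l)=\ell\nu\Big(\frac{\nu-1}2+\ell-1\Big)=\binom n2(n-2).$$

So the identity holds for any forms, with some constant $c$. To obtain $c\ne0$, it suffices to make the rows independent at one complex configuration.

Let $\zeta=\exp(2\pi\mathrm i/\nu)$. Take the $\nu$ powers of $\zeta$, together with $0$ if $n$ is even. Multiplication by $\zeta$ permutes the columns, and row $(l,a)$ is an eigenvector with eigenvalue $\zeta^{a+2l}$. It is therefore enough to show, for each residue $j$ modulo $\nu$, that the $\ell$ rows with $a+2l\equiv j$ are independent. For each $j$ we exhibit a minor that is a nonzero polynomial in the coefficients of the forms. Generic real coefficients then work for all $j$ at once.

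Let $\kappa=(\nu-1)/2$ and $\chi_a=(\cos(2\pi ar/\nu))_{r=1}^\kappa$. The vectors $\chi_0,\dots,\chi_\kappa$ span $\mathbb R^\kappa$, because cosines span the even functions on $\mathbb Z_\nu$. Up to scale, their only relation is therefore

$$
\chi_0+2\chi_1+\dots+2\chi_\kappa=0.\tag{6}
$$

Fix $j$ and take $B_l=u^{2l-b_l}v^{b_l}$ with $0\le b_l\le2l$. On the columns $\{\zeta^r,\zeta^{-r}\}$, $1\le r\le\kappa$, row $l$ equals $2\chi_{j-2b_l}$. The $2l+1$ possible residues $j-2b_l$ are distinct, so they meet at least $l+1$ classes up to sign. Choosing $b_0,b_1,\dots$ in turn, we can make all $\ell$ classes different.

If $n$ is odd, then $\ell=\kappa$, and the rows are independent because (6) involves all $\kappa+1$ vectors. If $n$ is even, then $\ell=\kappa+1$, and any relation among the rows must be a multiple of (6), whose coefficients are positive. But the column $\{1,0\}$ has nonnegative entries, and its entry for $l=0$ is positive. So the rows are again independent. ∎

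*Proof of Theorem 3.* The set $\mathcal D_1$ is open, so the proof of Eq. 2 gives the lower bounds.

To encode the nodes, include in $\alpha$ the entries $h_i^a$ for $1\le a\le n-1$, and $h_i^a\bar z_i$ for $0\le a\le n-2$. These use $(n-1)d$ coordinates. The readout knows $z_k$ and can subtract its contribution. Newton's identities then determine the other identifiers, and a Vandermonde system determines the other $\bar z_i$.

For one-sided edges, let $\phi=(h_j^az_{i,j})_{a=0}^{n-2}$, and include $(h_i^as_i)_{a=0}^{n-1}$ in $\alpha$. One Vandermonde system recovers all the $s_i$, and one more for each $i$ recovers its row. The widths used are $e(n-1)$ and $en(n-1)$.

For two-sided edges, pass to an eigenbasis of $\tau$ and multiply the antisymmetric coordinates by $h_i-h_j$. This gives $e$ symmetric weights per edge, which determine $z_{i,j}$. Group them in pairs. A pair $(u_{ij},v_{ij})$ is determined by the two orientations of the one-sided scalar $u_{ij}+(h_i-h_j)v_{ij}$. By the previous paragraph, it costs widths $n-1$ and $2\binom n2$.

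If one weight $u_{ij}$ is left over, include $u_{ij}B_l(h_i,h_j)$ in $\phi$ for $0\le l<\ell$, and call the resulting sums $s_{i,l}$. Include $h_i^as_{i,l}$ in $\alpha$ for $0\le a<\nu$. The pooled values are $\sum_{i<j}u_{ij}g_{l,a}(h_i,h_j)$, and by Lemma 5 they determine $u$. This costs widths $\lfloor n/2\rfloor$ and $\binom n2$. The totals are as claimed. ∎

### 3.4 Extension to Arbitrary Graphs

Many models have edges only between some pairs of variables. Let $G$ be a graph with $m$ edges, no isolated nodes, and two-sided features. Following [15], the inner sum now runs over the neighbors $N(i)$, and only automorphisms of $G$ count as relabelings. Lemma 1 is unchanged. Let $m(S)$ be the number of edges inside a node set $S$, and put $\gamma=\gamma(G)=\max_{S\ne\emptyset}m(S)/|S|$.

**Theorem 4.**

*(a) Theorem 1 holds for $G$ with $L=\lceil e\gamma\rceil+2d+1$ and the same formulas for $W$.*

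*(b) On $\mathcal D$, we have $L^*\ge\lceil e\gamma\rceil$ and $W^*\ge em+(n-1)d$. If $G$ contains a 4-cycle, then also $L^*\ge d/3$.*

*(c) Suppose the $h_i$ are distinct members of a fixed finite set of size at least $n$. Then $L^*=\lceil e\gamma\rceil$ and $W^*=em+(n-1)(d-1)$, and the two values are attained together.*

*Proof.* (a) Step 1 of Theorem 1 works with $\lceil e\gamma\rceil+d$ coordinates, since $|T|\le\gamma|S|$. We must also recover which identifiers are adjacent. Add $d+1$ coordinates $a_i=\sum_{j\in N(i)}\beta(x_i,x_j)$.

Two different graphs on the same nodes differ by a nonzero symmetric matrix $(\delta_{ij})$ with entries in $\{0,\pm1\}$. Let $S$ be its set of nonzero rows. The map $\beta\mapsto(\sum_j\delta_{ij}\beta(x_i,x_j))_{i\in S}$ is onto a space of dimension $(d+1)|S|>d|S|$. By Lemma 2, for almost every $\beta$ the two graphs give different vectors $(a_i)$ at every tuple $x$ of distinct points.

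So the set $\{(x_i,a_i)\}$ determines $x$ up to an automorphism of $G$. The rest of the proof of Theorem 1 now applies with $\psi(x_i,a_i)$ in place of $\psi(x_i)$.

(b) The proof of Eq. 2 gives the bound on $W^*$. Varying only the edges inside $S$ gives $L|S|\ge e\,m(S)$.

Suppose nodes $1,2$ are both adjacent to nodes $3,4$. Place $1,2$ at a center $\pm u$ and $3,4$ at a distant center $\pm v$, with $u,v\in S^{d-1}$. Keep the other nodes fixed and far away. Compare two inputs that carry the same nonzero feature, one on $(1,3),(2,4)$ and the other on $(1,4),(2,3)$, with all other edges zero.

The differences in $s_1,\dots,s_4$ have the form $f(u,v)$, $-f(-u,v)$, $f'(u,v)$ and $-f'(u,-v)$, where $f$ is odd in $v$ and $f'$ is odd in $u$. The other sums agree. Split $f$ into its even and odd parts in $u$, and split $f'$ likewise in $v$. The four parts form a section of a bundle over $(\mathbb{RP}^{d-1})^2$ with top Stiefel–Whitney class $y_1^Ly_2^L(y_1+y_2)^{2L}$. If $3L<d$, this class contains the nonzero monomial $y_1^{3L}y_2^L$. The section then has a zero, contradicting universality.

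(c) The lower bounds follow as in (b), with the identifiers held fixed. For the construction, take

$$\phi=\beta(h_i,h_j)+\varepsilon B(h_i,h_j)z_{i,j},\qquad\alpha=\big(C(h_i)s_i,\ (h_i^a\bar z_i)_{a=0}^{n-2}\big),$$

where $C$ has $em$ rows. The maps $\beta,B,C$ are finite tables, extended by polynomial interpolation. The first part of $M$ has the form $c(h)+\varepsilon A(h)w$. We impose two kinds of conditions on the tables.

First, every $A(h)$ should be invertible. By Hall's theorem, the $em$ edge coordinates can be assigned to endpoints with at most $L=\lceil e\gamma\rceil$ per node (compare [14]). Indeed, a set of coordinates touching the nodes $S$ has size at most $e\,m(S)\le L|S|$. For a given $h$, choosing $B$ and $C$ to copy these coordinates makes $A(h)$ invertible.

Second, we require $c(h)\ne c(h')$ whenever $h'$ is not a relabeling of $h$. As $G$ has no isolated nodes, some pair of identifiers is then adjacent in exactly one of the two placements. Taking $\beta$ nonzero only on that ordered pair, with a suitable $C$, separates them.

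Each of these finitely many conditions thus fails only on a proper algebraic set, so generic tables satisfy them all. On a compact $K$ and for small $\varepsilon>0$, the first part of $M$ determines $h$ up to relabeling, and then $w$. The $\bar z_i$ are recovered as in Theorem 3. ∎

**Encoders trained for one target.** In practice $\phi$ and $\alpha$ depend on the target, and some error is accepted. This does little to reduce the edge terms.

**Theorem 5.** *Let $m\ge2$, and let $uv$ be an edge of $G$. There are a polynomial GPI function $\mathcal F$ and a compact $K\subset\mathcal D$, on which all labels lie in $[-1,1]$, with the following property. If Eq. 1, with continuous $\phi,\alpha$ and arbitrary $\rho$, has error less than $1$ everywhere on $K$, then*

$$L\ge e\,\gamma(G-uv),\qquad W\ge e\,(m-\deg u-\deg v+1).$$

*Proof.* We adapt the index function from communication complexity: the edge $uv$ selects which coordinate to output.

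Fix distinct points $x^0_1,\dots,x^0_n$ and polynomials $\theta_a$ with $\theta_a(x^0_b)=\delta_{ab}$. For each edge $ab$, with a fixed orientation, put

$$\hat z_{a,b}=\sum_i\sum_{j\in N(i)}\theta_a(z_i)\theta_b(z_j)z_{i,j}.$$

This is invariant under relabeling, and it equals $z_{a,b}$ when $x=x^0$. Let $\eta$ be the first coordinate of $\hat z_{u,v}$, and let $w_1,\dots,w_R$ be the coordinates of the other $\hat z_{a,b}$. Give every node the label $\sum_r\Lambda_r(\eta)w_r$, where the $\Lambda_r$ are the Lagrange polynomials of $\{1,\dots,R\}$.

Let $K$ consist of the inputs with $x=x^0$, $\,z_{u,v}=(r,0,\dots,0)$ for some $r\in\{1,\dots,R\}$, and $w\in[-1,1]^R$, together with their relabelings. The label on such an input is $w_r$.

Suppose $L|S|$ is less than the number of coordinates of $w$ inside some set $S$. On the $\ell_\infty$ unit sphere of those coordinates, apply the Borsuk–Ulam theorem to $(s_i)_{i\in S}$, omitting the terms from the edge $uv$. We obtain inputs $\pm w$ with equal inner sums, and hence equal $M$, for every value of $z_{u,v}$.

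Suppose instead that $W$ is less than the number of coordinates on edges avoiding $u$ and $v$. On the sphere of those coordinates, apply Borsuk–Ulam to $\sum_{i\ne u,v}\alpha(z_i,s_i)$. This sum does not involve $z_{u,v}$, and $s_u,s_v$ do not involve those coordinates. Again $\pm w$ give equal $M$ for every $z_{u,v}$.

In either case choose $r$ with $|w_r|=1$. The model gives one answer on two inputs whose labels are $1$ and $-1$. ∎

On the complete graph with $e<n/2$, this gives $L\ge\lceil e(n-1)/2\rceil$, exactly the width of Theorem 3. It also gives $W\ge e\binom{n-2}2$.

**Implications for model design.** First, a universal model need not have injective neighborhood sums. On planar graphs $\gamma<3$, so $L=3e+2d+1$ suffices however large the degrees are. On the complete graph with $n=100$, $d=8$ and $e=1$, the inner width falls from $1783$ in the first row of the table to $58$.

Second, the proofs of Eq. 2 and Theorem 2 use only that $(s_i)$ is continuous and equivariant, and that $M$ is a continuous invariant function of the pairs $(z_i,s_i)$. Replacing the sums by attention or maxima therefore cannot beat these bounds.

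Finally, for a continuous target on a compact set, all three maps can be approximated uniformly by feed-forward networks with the same $L$ and $W$. The resulting model is exactly GPI.

## 4 Related Work

Sum decompositions of set functions were characterized in Deep Sets [25], and Herzig et al. [15] extended the idea to pairwise features. We keep their architecture and their strategy of letting the readout reconstruct the input.

**Widths of invariant models.** For sets, Wagstaff et al. [24] proved lower bounds on the latent dimension, and Syed et al. [22] gave bounds for vector elements and Janossy pooling. Theorem 5 is in the same spirit. Dym and Gortler [10] and Amir et al. [2] showed that twice the dimension of the input, plus one, suffices for injectivity. Applying their method to each neighborhood and then to the whole input gives the first row of our table, which is the best earlier bound we know for Eq. 1. Corso et al. [8] showed that injective continuous aggregation needs at least as many coordinates as there are neighbors. Theorem 4 avoids this because the sums are decoded jointly.

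**Graphs with identifiers.** Fereydounian et al. [12] gave continuous nested-sum representations for symmetric weights and distinct real node features. Their explicit encoders have inner width of order $nd^2$ and outer width of order $n^3d^4$. Tabaghi and Wang [23] used a scalar identifier to encode $n$ vectors in $\mathbb R^d$ with $2nd$ coordinates, and nested this construction for tensors. The power-sum steps of Theorem 3 follow this line of work. Gonon et al. [13] proved approximation in probability for an extension of Eq. 1 with random identifiers. Loukas [18] derived depth and width lower bounds from communication complexity. Without identifiers, other constructions are needed, such as high-order tensors [17, 19] or frame averaging [11].

**Configuration spaces.** Stiefel–Whitney obstructions on configuration spaces come from the study of $k$-regular maps [4, 6, 7], where the bundle is the permutation representation on the points. The manifolds $X_\ell$ and Lemma 4 belong to that literature [4, 16, 20]. To our knowledge, the computation for the edge representation through auxiliary pairs is new, as is Lemma 5.

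## 5 Conclusion

We gave a continuous version of the GPI characterization and measured the widths it requires. They are exact for scalar identifiers on complete graphs, and for finitely many identifiers on all graphs. For vector identifiers on large complete graphs, both sums must exceed the dimension count by about $d$ per node, and this excess is enough.

Some gaps remain. Theorem 2 loses an additive term that grows with the power of two dividing $e$. When $d$ is of order $\sqrt n$ or larger, we determine the terms involving $d$ only up to constant factors in the total widths. For one-sided inputs with vector identifiers, we show only $e(n-1)\le L^*\le e(n-1)+nd$. We also do not know whether $W=em+2nd$ can be attained by one pair on the whole noncompact domain, or how much of the dependence on $d$ persists for encoders fitted to a single target.

## References

[1] A. Adem and R. J. Milgram. *Cohomology of Finite Groups*, 2nd ed. Springer, 2004.

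[2] T. Amir, S. Gortler, I. Avni, R. Ravina and N. Dym. Neural injective functions for multisets, measures and graphs via a finite witness theorem. *NeurIPS*, 2023.

[3] R. Balan, P. Casazza and D. Edidin. On signal reconstruction without phase. *Appl. Comput. Harmon. Anal.*, 2006.

[4] P. Blagojević, F. Cohen, M. Crabb, W. Lück and G. Ziegler. *Equivariant Cohomology of Configuration Spaces Mod 2: The State of the Art*. Springer, 2021.

[5] J. Bochnak, M. Coste and M.-F. Roy. *Real Algebraic Geometry*. Springer, 1998.

[6] M. Chisholm. $k$-regular mappings of $2^n$-dimensional Euclidean space. *Proc. AMS*, 1979.

[7] F. Cohen and D. Handel. $k$-regular embeddings of the plane. *Proc. AMS*, 1978.

[8] G. Corso, L. Cavalleri, D. Beaini, P. Liò and P. Veličković. Principal neighbourhood aggregation for graph nets. *NeurIPS*, 2020.

[9] A. Dold. Parametrized Borsuk–Ulam theorems. *Comment. Math. Helv.*, 1988.

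[10] N. Dym and S. Gortler. Low-dimensional invariant embeddings for universal geometric learning. *Found. Comput. Math.*, 2025.

[11] N. Dym, H. Lawrence and J. Siegel. Equivariant frames and the impossibility of continuous canonicalization. *ICML*, 2024.

[12] M. Fereydounian, H. Hassani and A. Karbasi. What functions can graph neural networks generate? arXiv:2202.08833, 2022.

[13] L. Gonon, T. Meyer-Brandis and N. Weber. Universality and approximation rates of graph neural networks with random features. arXiv:2607.26699, 2026.

[14] S. L. Hakimi. On the degrees of the vertices of a directed graph. *J. Franklin Inst.*, 1965.

[15] R. Herzig, M. Raboh, G. Chechik, J. Berant and A. Globerson. Mapping images to scene graphs with permutation-invariant structured prediction. *NeurIPS*, 2018.

[16] Nguyen H. V. Hung. The mod 2 equivariant cohomology algebras of configuration spaces. *Pacific J. Math.*, 1990.

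[17] N. Keriven and G. Peyré. Universal invariant and equivariant graph neural networks. *NeurIPS*, 2019.

[18] A. Loukas. What graph neural networks cannot learn: depth vs width. *ICLR*, 2020.

[19] H. Maron, E. Fetaya, N. Segol and Y. Lipman. On the universality of invariant networks. *ICML*, 2019.

[20] H. Mùi. Modular invariant theory and cohomology algebras of symmetric groups. *J. Fac. Sci. Univ. Tokyo*, 1975.

[21] N. Steenrod and D. Epstein. *Cohomology Operations*. Princeton University Press, 1962.

[22] A. Syed, A. Nambiar and J. Siegel. Embedding dimension lower bounds for universality of Deep Sets and Janossy pooling. arXiv:2605.08377, 2026.

[23] P. Tabaghi and Y. Wang. Universal representation of permutation-invariant functions on vectors and tensors. arXiv:2310.13829, 2023.

[24] E. Wagstaff, F. Fuchs, M. Engelcke, M. Osborne and I. Posner. Universal approximation of functions on sets. *JMLR*, 2022.

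[25] M. Zaheer, S. Kottur, S. Ravanbakhsh, B. Póczos, R. Salakhutdinov and A. Smola. Deep sets. *NeurIPS*, 2017.

## 6 Supplementary Material

We derive the two topological lemmas of Section 3.2 in the form used there.

### 6.1 Lemma 3: Odd Maps of Bundles

Let $r,r'$ be the ranks of $U,U'$. Let $\lambda$ be the tautological line bundle on the projective bundle of $U$, and put $t=\mathrm{sw}_1(\lambda)$. An odd map without zeros gives a nowhere-zero section of $U'\otimes\lambda$. Hence $\sum_i\mathrm{sw}_i(U')t^{r'-i}=0$.

If $Y$ is the base, the cohomology of the projective bundle is $H^*(Y)[t]$ modulo the monic polynomial $\sum_i\mathrm{sw}_i(U)t^{r-i}$. This polynomial therefore divides the previous one in $H^*(Y)[t]$, with a quotient that is homogeneous of total degree $r'-r$. Setting $t=1$ proves the lemma. ∎

### 6.2 Lemma 4: Restriction to the Diagonal Subgroup

We use the classical description of the cohomology of an extended square ([21, Chapters VII–VIII], [1, Chapter IV]). Let $Z$ be a CW complex of finite type. For $1\le c\le\infty$, put $Z^{(c)}=S^c\times_{\mathbb Z_2}(Z\times Z)$. Let $t$ be the class of its double cover, and let $\mathcal T$ be the span of the transfers of classes from $Z\times Z$. Every $a\in H^j(Z)$ has an external square $\mathcal P(a)\in H^{2j}(Z^{(c)})$. It is natural in $Z$ and $c$, it satisfies $\mathcal P(0)=0$, and it has these properties:

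1. As $a$ runs over a homogeneous basis of $H^*(Z)$, the classes $t^i\mathcal P(a)$ with $0\le i\le c$ are independent modulo $\mathcal T$. For $c=\infty$, they span the cohomology modulo $\mathcal T$.
2. On the diagonal $\mathbb{RP}^\infty\times Z\subset Z^{(\infty)}$, the space $\mathcal T$ restricts to zero, and $\mathcal P(a)$ restricts to $\mathrm{St}(a)=\sum_it^{j-i}\mathrm{Sq}^ia$.

We argue by induction on $\ell$, the case $\ell=0$ being trivial. Put $Y_\ell=X_\ell/P_\ell$. Then $Y_\ell=Y_{\ell-1}^{(d-1)}$ and $BP_\ell=(BP_{\ell-1})^{(\infty)}$, compatibly with the classifying maps.

Choose a homogeneous basis of the kernel of $H^*(BP_{\ell-1})\to H^*(Y_{\ell-1})$, and extend it to a homogeneous basis of $H^*(BP_{\ell-1})$. Take a class that vanishes on $Y_\ell$, and expand it modulo $\mathcal T$ in the terms $t^i\mathcal P(a)$. By property 1 for $Y_\ell$, each term that occurs has $i\ge d$ or has $a$ in the kernel.

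Now restrict to $E_\ell$, using property 2. Terms with $i\ge d$ become multiples of $t_1^d=V_1^d$. In the other terms, by induction, $a$ restricts into the ideal generated by the $d$-th powers of

$$V_k'=\prod_{v\in\langle t_2,\dots,t_{k-1}\rangle}(t_k+v),\qquad2\le k\le\ell.$$

By the Cartan formula, $\mathrm{St}$ is the ring homomorphism sending each linear form $v$ in $t_2,\dots,t_\ell$ to $v(v+t_1)$. It therefore sends $V_k'$ to $V_k$. Every term thus restricts into $J_\ell$. ∎
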